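\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\St}{{\rm St}(m,n)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{Quadratic Optimization on the Stiefel Manifold:\\ A Global, Gap-Free {\L}ojasiewicz Inequality and\\ Linear Convergence of Noisy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
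Liu, Wu and So proved that the problem of minimizing $\tr(X^TAXB)$ over the Stiefel manifold has {\L}ojasiewicz exponent $1/2$. Their inequality is local, and its constants depend on the eigenvalue gaps of $A$ and $B$. We prove a global inequality with the same exponent for the entropic regularization of the problem. It holds for all symmetric $A,B$ and every temperature $\tau>0$. Its constant is $4/\tau$, whatever the dimensions and the eigenvalues, and its additive error is the thermal noise level up to a logarithm. Hence noisy gradient methods converge linearly to that level from the first iteration, and the noisy gradient flow attains the optimal value at the gap-free rate $\tilde O(mn/t)$. For Hermitian data we remove the additive error, by showing that the Gibbs measure has spectral gap at least $1/(5(m+1)^2)$ for all $A$, $B$ and $\tau$.
\end{abstract}

\section{Introduction}
Principal component analysis, the computation of ordered eigenvectors, and many related tasks are instances of the problem
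\begin{equation}\label{eq:prob}
F^\star=\min_{X\in\St}\ \left\{F(X)=\tr(X^*AXB)\right\}.
\end{equation}
Here $\St=\{X\in\F^{m\times n}\mid X^*X=I_n\}$ is the Stiefel manifold over $\F=\R$ or $\F=\C$, and $A,B$ are self-adjoint. Liu, Wu and So~\cite{LWS,LSW} showed, for $\F=\R$, that $F$ satisfies a {\L}ojasiewicz inequality with exponent $1/2$ near each of its critical points. They deduced that retraction-based line-search methods converge linearly. This describes the last phase of a run. It does not say how long the earlier phase lasts or whether the limit is optimal, and the rate deteriorates as eigenvalues of $A$ or of $B$ approach each other. These limitations cannot be removed by a better inequality between $F-F^\star$ and the gradient, since $F$ can have exponentially many non-optimal critical points.

Global rates have therefore been sought by other means. When $B=I_n$, steepest descent has a global rate that needs no eigenvalue gap~\cite{AV}, but the argument uses the geometry of the Grassmannian. For general objectives one adds noise. Perturbed gradient methods reach approximate second-order critical points~\cite{CB,SFF}. For the noisy gradient flow (the Langevin diffusion), the role of the {\L}ojasiewicz inequality is played by the logarithmic Sobolev inequality, which is precisely the {\L}ojasiewicz inequality with exponent $1/2$ for the entropy-regularized objective~\cite{OV,CS}. Such inequalities are known for landscapes with strict saddles~\cite{MS,LE}; see also~\cite{Cap} for general manifolds and~\cite{GGY} for spiked matrix models. The strict-saddle bounds require a temperature that is small relative to the curvature at the critical points, and their constants depend on that curvature. For Problem~\eqref{eq:prob}, this brings the eigenvalue gaps back. At high temperature the Bakry--\'Emery criterion~\cite{BGL} applies, but the Gibbs measure is then far from optimal. In a different line of work, the Gibbs measure of~\eqref{eq:prob} has been sampled in polynomial time for $n=1$~\cite{GLLR} and for $\F=\C$~\cite{LMV}. Those algorithms use rejection sampling and the Gelfand--Tsetlin polytope, respectively, and do not give a rate for gradient dynamics.

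The main contribution of this paper is a {\L}ojasiewicz inequality for Problem~\eqref{eq:prob} that is global and contains no eigenvalue gap. Let $\Phi$ be the entropy-regularized objective at temperature $\tau$, and let $J$ be the squared norm of its gradient (both are defined in Section~\ref{sec:free}). We prove that
$$\Phi-F^\star\le \frac4\tau\,J+\tilde O(\tau mn)$$
everywhere, for all $A$, $B$ and $\tau$ (Theorem~\ref{thm:main}). The first term is optimal up to an absolute factor, and the second up to a logarithm. Thus saddle points never slow the noisy flow below the rate $\tau/4$, however many there are and however degenerate they may be. Over $\R$, an additive term is unavoidable even if $F^\star$ is replaced by $\min\Phi$, because the minimizers of $F$ can form a disconnected set. Over $\C$ we remove it. The key is that the Gibbs measure, known in this case as the Harish-Chandra--Itzykson--Zuber measure, has a spectral gap bounded below in terms of $m$ alone (Theorem~\ref{thm:gap}).

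Both proofs use Eldan's stochastic localization~\cite{E,CE} in its filtering form~\cite{EM}. It suits Problem~\eqref{eq:prob} because $XBX^*$ has constant norm, so that localization only changes the matrix $A$. The proof of Theorem~\ref{thm:gap} also uses a linearized flow, in the spirit of~\cite{HS,MiS}. We run this flow on the eigenvalues only, where it is a contraction, and treat the eigenvectors by symmetry.

We write $\cS$ for the self-adjoint $m\times m$ matrices and $\ip PQ={\rm Re}\tr(P^*Q)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or linear map, while $\|\cdot\|$ is the spectral norm. The letter $c$ stands for an absolute constant that may change from line to line, and $\tilde O$ hides logarithmic factors. Finally,
$$\ell=\log\left(e+|A||B|/\tau\right),\qquad L=4\|A\|\|B\|.$$

\section{Background}
\subsection{Gradients and Descent Directions}
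The orthogonal group (the unitary group if $\F=\C$) acts on $\St$ from the left. Let $\sigma$ be the invariant probability measure. For a smooth function $f$, define the skew-adjoint matrix $\D f(X)$ by
$$\ip{\Omega}{\D f(X)}=\partial_\Omega f(X):=\frac{d}{dr}f(e^{r\Omega}X)\Big|_{r=0}\qquad\mbox{for all skew-adjoint }\Omega .$$
Invariance gives $\int\partial_\Omega f\,d\sigma=0$. We equip $\St$ with the quotient of the Frobenius metric on the group, which is twice the usual canonical metric. The Riemannian gradient of $f$ is then $\D f(X)X$, and its length is $|\D f(X)|$. The Laplacian is $\Delta_{\rm St}=\sum_\Omega\partial_\Omega^2$, summed over an orthonormal basis. Writing $Y=XBX^*$, we have
$$F(X)=\ip AY,\qquad \D F(X)=[A,Y],\qquad \D F(X)X=AXB-XBX^*AX .$$
The last expression is the residual in the error bound of~\cite{LWS}.

\subsection{Noisy Gradient Methods}
The \emph{noisy gradient flow} at temperature $\tau>0$ is the diffusion with generator $\tau\Delta_{\rm St}-\ip{\D F}{\D\,\cdot}$. The \emph{noisy gradient method} with step size $\eta>0$ is
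\begin{equation}\label{eq:alg}
X_{k+1}=\exp\left(-\eta\,\D F(X_k)\right)Q_kX_k\qquad\mbox{for }k=0,1,\ldots,
\end{equation}
where the $Q_k$ are independent draws from the heat kernel of the group at time $\eta\tau$. All iterates are feasible. For $\tau=0$, the update~\eqref{eq:alg} is a gradient step with the exponential retraction.

\subsection{The Regularized Objective}\label{sec:free}
Call a probability measure $\nu$ on $\St$ \emph{regular} if it has a smooth positive density $p$ with respect to $\sigma$. For such $\nu$, let
$$\Phi(\nu)=\int F\,d\nu+\tau\KL(\nu\,|\,\sigma),\qquad J(\nu)=\int\left|\D F+\tau\D\log p\right|^2d\nu ,$$
where $\KL$ is relative entropy. The quantity $J$ is the squared norm of the gradient of $\Phi$ in the Wasserstein metric~\cite{OV}. The minimizer of $\Phi$ is the Gibbs measure $\mu\propto e^{-F/\tau}\sigma$, and
$$\Phi(\nu)-\Phi(\mu)=\tau\KL(\nu\,|\,\mu),\qquad J(\nu)=\tau^2I(\nu),\quad\mbox{where }I(\nu)=\int\Big|\D\log\frac{d\nu}{d\mu}\Big|^2d\nu .$$
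Note that $F^\star\le\int F\,d\nu\le\Phi(\nu)$.

\subsection{Main Results and Convergence Analysis}
As in the noise-free theory, a rate follows from a descent property and a {\L}ojasiewicz inequality. The law $\nu_t$ of the flow satisfies $\frac{d}{dt}\Phi(\nu_t)=-J(\nu_t)$. In the appendix we adapt an argument of Vempala and Wibisono~\cite{VW} to obtain the discrete counterpart:

\begin{prop}[Descent]\label{prop:descent}
Suppose that $\eta L\le1/4$ and that $X_0$ has a regular law. There are regular measures $(\nu_t)_{t\ge0}$ such that $\nu_{k\eta}$ is the law of $X_k$ in~\eqref{eq:alg}, the function $t\mapsto\Phi(\nu_t)$ is continuous, and
$$\frac{d}{dt}\Phi(\nu_t)\le-\frac13J(\nu_t)+4mnL^2\eta\tau\qquad\mbox{for }t\notin\eta\mathbb Z .$$
\end{prop}

The second ingredient is our main theorem.

\begin{thm}[Global {\L}ojasiewicz Inequality]\label{thm:main}
Let $\F=\R$ or $\C$. For all $m\ge n$, all self-adjoint $A,B$, all $\tau>0$ and every regular $\nu$,
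\begin{equation}\label{eq:main}
\Phi(\nu)-F^\star\le\frac4\tau\,J(\nu)+c\,\tau mn\,\ell^2 .
\end{equation}
\end{thm}

Theorem~\ref{thm:main} is obtained by adding the following two estimates and multiplying by $\tau$. The first is proved in Section~\ref{sec:energy}. The second is a standard heat flow argument and is proved in the appendix.

\begin{thm}[Bound on the Objective Value]\label{thm:energy}
Every regular $\nu$ satisfies
$$\frac1\tau\int(F-F^\star)\,d\nu\le\frac72\,I(\nu)+c\,mn\,\ell^2 .$$
\end{thm}

\begin{prop}[Bound on the Entropy]\label{prop:entropy}
Every regular $\nu$ satisfies $\KL(\nu\,|\,\sigma)\le\frac12I(\nu)+c\,mn\,\ell$.
\end{prop}

\noindent{\it Remarks.} (i) The constant $4$ in~\eqref{eq:main} cannot be replaced by any number below $1/4$. Take $\F=\R$, $m=2$, $n=1$, $A=\Diag(-1,1)$, $B=1$ and $\nu\propto e^{F/\tau}\sigma$. As $\tau\to0$, Laplace's method gives $\Phi(\nu)-F^\star\to2$ and $J(\nu)/\tau\to8$.

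(ii) The additive term is optimal up to one factor of $\ell$. Indeed $J(\mu)=0$, while for generic $A,B$ and $m\ge2$ the difference $\Phi(\mu)-F^\star$ is of order $\tau mn\log(1/\tau)$ as $\tau\to0$.

(iii) Let $\F=\R$, $n=1$, $B=1$, and let the smallest eigenvalue of $A$ be simple. Then $F$ has two isolated minimizers. The best constant in an inequality $\Phi-\Phi(\mu)\le{\rm const}\cdot J$ is then exponentially large in $1/\tau$, as for any double well (cf.~\cite{MS}).

\medskip
Over $\C$ the minimizers form a connected set. The next theorem, proved in Section~\ref{sec:gap}, shows that no other obstruction appears at any temperature.

\begin{thm}[Uniform Spectral Gap]\label{thm:gap}
Let $\F=\C$. For all Hermitian $A,B$, all $\tau>0$ and every smooth $f$ on $\St$,
\begin{equation}\label{eq:poincare}
\Var_\mu(f)\le5(m+1)^2\int|\D f|^2\,d\mu .
\end{equation}
Moreover, with $\kappa=c\,m^3n\,\ell^2$, every regular $\nu$ satisfies
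\begin{equation}\label{eq:lsi}
\Phi(\nu)-\Phi(\mu)\le\frac\kappa\tau\,J(\nu).
\end{equation}
\end{thm}

Inserting~\eqref{eq:main} or~\eqref{eq:lsi} into the descent properties and applying Gr\"onwall's lemma, we obtain:

\begin{coro}[Global Linear Convergence]\label{cor}
Let the initial law $\nu_0$ be regular, and put $g_0=\Phi(\nu_0)-F^\star$. The flow and the method~\eqref{eq:alg} with $\eta L\le1/4$ satisfy, respectively,
\begin{align*}
\E F(X_t)-F^\star&\le e^{-\tau t/4}g_0+c\,\tau mn\,\ell^2,\\
\E F(X_k)-F^\star&\le e^{-k\eta\tau/12}g_0+c\,\tau mn\,\ell^2+48\,mnL^2\eta .
\end{align*}
If $\F=\C$, then they also satisfy, respectively,
$$\tau\KL(\nu_t\,|\,\mu)\le e^{-\tau t/\kappa}g_0,\qquad \tau\KL(\nu_{k\eta}\,|\,\mu)\le e^{-k\eta\tau/(3\kappa)}g_0+12\,\kappa\,mnL^2\eta .$$
\end{coro}

For the uniform start we have $g_0\le2|A||B|$. Given a horizon $t$, put $\lambda=\log(e+t|A||B|)$ and choose $\tau=4\lambda/t$. The flow then satisfies
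$$\E F(X_t)-F^\star\le c\,mn\,\lambda^3/t .$$
Up to logarithms, this is the decay in $t$ that gradient flow guarantees on a convex function. With $\eta=\tau/L^2$, the method~\eqref{eq:alg} reaches expected accuracy $\epsilon\le L$ in $\tilde O((mnL/\epsilon)^2)$ iterations.

This also supplies the first phase that is missing from~\cite{LWS}. Let $\gamma$ be the difference between the two smallest critical values of $F$. With probability at least $1-\epsilon/\gamma$, the last iterate has $F<F^\star+\gamma$. The line-search methods of~\cite{LWS} decrease $F$, so from that iterate they converge linearly to a global minimizer.

\section{Proof of Theorem~\ref{thm:energy}}\label{sec:energy}
The proof has three steps. We draw $X$ from $\nu$ and deform the data matrix until $X$ is almost optimal for it. We then bound the speed at which the optimality gap can close. Finally, we integrate this bound along the deformation.

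\subsection{Preliminary Observations}\label{sec:prelim}
We may assume that $B\neq0$. Let $b_1\ge\cdots\ge b_m$ be the eigenvalues of $B$ together with $m-n$ zeros. The matrix $Y=XBX^*$ ranges over the set $\cO\subset\cS$ of matrices with these eigenvalues. Each of them has norm $|B|$ and rank at most $n$. For $H\in\cS$, let
$$Z(H)=\int e^{\ip HY}d\sigma,\qquad \mu_H=\frac{e^{\ip HY}}{Z(H)}\,\sigma .$$
Then $\mu=\mu_{H_0}$ with $H_0=-A/\tau$.

Write $\nu=\rho\mu$ and $s=\D\log\rho$, and let $X$ have law $\nu$. Thus $I:=I(\nu)=\E|s|^2$. Let $W_t$ be a standard Brownian motion in the Euclidean space $\cS$, independent of $X$, and define
\begin{equation}\label{eq:H}
H_t=H_0+tY+W_t .
\end{equation}
We write $\E_t$ and $\Cov_t$ for expectation and covariance given $(H_r)_{r\le t}$. The likelihood of this observation is proportional to $\exp(\ip{H_t-H_0}{Y}-t|Y|^2/2)$. Since $|Y|$ is constant, \emph{the conditional law of $X$ is proportional to $\rho\,\mu_{H_t}$}.

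We use the following standard facts of filtering; see~\cite[Chapters 7 and 8]{LS} or~\cite{EM}. There is a Brownian motion $\widetilde W$, adapted to the observations, such that for every bounded function $\varphi$ of $X$,
\begin{equation}\label{eq:filter}
dH_t=\E_tY\,dt+d\widetilde W_t,\qquad d\,\E_t\varphi=\ip{\Cov_t(\varphi,Y)}{d\widetilde W_t}.
\end{equation}
Consider the linear maps $\Sigma_t=\Cov_t(Y,Y)$ and $\Gamma_t=\Cov_t(s,Y)$, and let $q(t)=\E\tr\Sigma_t=\E|Y-\E_tY|^2$. By~\eqref{eq:filter}, the It\^o isometry and Jensen's inequality,
\begin{equation}\label{eq:iso}
\E\int_0^\infty|\Gamma_t|^2dt\le I,\qquad \E|\E_ts|^2\le I,\qquad q'(t)=-\E|\Sigma_t|^2 .
\end{equation}

To bound $q$, let $\hat Y$ be a point of $\cO$ nearest to the observed matrix $(H_t-H_0)/t=Y+W_t/t$. As $\hat Y-Y$ has rank at most $2n$,
$$|\hat Y-Y|^2\le\frac2t\ip{W_t}{\hat Y-Y}\le\frac{2\sqrt{2n}}{t}\,\|W_t\|\,|\hat Y-Y| .$$
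The standard bound $\E\|W_t\|^2\le cmt$ gives $q(t)\le\E|\hat Y-Y|^2\le cmn/t$. We also have $q(t)\le|B|^2$. Hence
\begin{equation}\label{eq:q}
q(t)\le\frac{c\,mn}{t+t_0},\qquad\mbox{where }t_0=|B|^{-2}.
\end{equation}

\subsection{Estimating the Distance to the Current Optimizer}
Fix $H\in\cS$, and work in an orthonormal basis in which $H=\Diag(a_1,\ldots,a_m)$ with $a_1\ge\cdots\ge a_m$. For $i<j$, and for $\omega=1$ (if $\F=\R$) or $\omega\in\{1,\sqrt{-1}\}$ (if $\F=\C$), consider the unit-norm matrices
\begin{equation}\label{eq:triple}
\Omega=\frac{\omega e_ie_j^*-\bar\omega e_je_i^*}{\sqrt2},\qquad E=\frac{\omega e_ie_j^*+\bar\omega e_je_i^*}{\sqrt2},\qquad K=\frac{e_ie_i^*-e_je_j^*}{\sqrt2}.
\end{equation}
As $(i,j,\omega)$ varies, the matrices $\Omega$ are orthonormal, and the matrices $E$ form an orthonormal basis of the off-diagonal part of $\cS$. A $2\times2$ computation gives
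\begin{equation}\label{eq:comm}
[\Omega,E]=\sqrt2\,K,\qquad[\Omega,K]=-\sqrt2\,E,\qquad[\Omega,H]=-(a_i-a_j)E .
\end{equation}
Let $Y^+=\Diag(b_1,\ldots,b_m)$ in this basis. By the trace inequality of von Neumann and Fan, $Y^+$ maximizes $\ip P\cdot$ over $\cO$ for every diagonal $P$ with non-increasing entries. In particular, it maximizes $\ip H\cdot$.

The next proposition is the reason that no eigenvalue gap appears in our results: the matrix $H$ does not occur on its right-hand side.

\begin{prop}\label{prop:dist}
Let $X$ have law proportional to $\rho\,\mu_H$. Put $\bar s=\E s$, $\Sigma=\Cov(Y,Y)$ and $\Gamma=\Cov(s,Y)$. Then
$$\frac12\,\E|Y-Y^+|^2\le2\tr\Sigma+3\,|\bar s|\,|\Sigma|+3\,|\Gamma|^2 .$$
\end{prop}

\begin{proof}
We show that $N=\E Y$ is nearly diagonal and that its diagonal is nearly sorted. Fix a triple~\eqref{eq:triple}, and let
$$x=a_i-a_j\ge0,\qquad y=\ip EY,\qquad z=\ip KY,\qquad s_\Omega=\ip\Omega s .$$
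Bars denote means. Since $\partial_\Omega\ip PY=-\ip{[\Omega,P]}{Y}$, the relations~\eqref{eq:comm} give $\partial_\Omega y=-\sqrt2z$, $\partial_\Omega z=\sqrt2y$ and $\partial_\Omega\ip HY=xy$. For smooth $\varphi$, the identity $\int\partial_\Omega(\varphi\rho e^{\ip HY})\,d\sigma=0$ reads
$$\E\,\partial_\Omega\varphi+\E\left[\varphi\,(xy+s_\Omega)\right]=0 .$$
The choices $\varphi=1$, $\varphi=y-\bar y$ and $\varphi=z-\bar z$ yield
\begin{align}
x\bar y&=-\bar s_\Omega,\label{eq:w1}\\
\sqrt2\,\bar z&=x\Var(y)+\Cov(y,s_\Omega),\label{eq:w2}\\
\sqrt2\,\bar y&=-x\Cov(z,y)-\Cov(z,s_\Omega).\label{eq:w3}
\end{align}

Multiply~\eqref{eq:w3} by $\bar y$ and use~\eqref{eq:w1} to eliminate $x$. This gives $\sqrt2\,\bar y^2=\bar s_\Omega\Cov(z,y)-\bar y\Cov(z,s_\Omega)$, and so
$$\bar y^2\le\sqrt2\,|\bar s_\Omega|\,|\Cov(z,y)|+\tfrac12\Cov(z,s_\Omega)^2 .$$
As $|K|=1$, we have $|\Cov(z,y)|\le|\Sigma E|$ and $|\Cov(z,s_\Omega)|\le|\Cov(s_\Omega,Y)|$. Summing over all triples, we find that the off-diagonal part of $N$ satisfies
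\begin{equation}\label{eq:off}
|N^{\rm off}|^2\le\sqrt2\,|\bar s|\,|\Sigma|+\tfrac12|\Gamma|^2 .
\end{equation}

Next, $\sqrt2\,\bar z=N_{ii}-N_{jj}$ and $x\ge0$. Hence~\eqref{eq:w2} gives $N_{jj}-N_{ii}\le|\Cov(s_\Omega,Y)|$. Let $P$ be the diagonal matrix with entries $P_{ii}=\max_{j\ge i}N_{jj}$. These entries are non-increasing, and
\begin{equation}\label{eq:diag}
\sum_i(P_{ii}-N_{ii})^2\le\sum_{i<j}\max\{N_{jj}-N_{ii},0\}^2\le|\Gamma|^2 .
\end{equation}

All points of $\cO$ have the same norm, so $Y^+$ is a point of $\cO$ nearest to $P$. Therefore $|Y-Y^+|\le2|Y-P|$, and
$$\tfrac12\,\E|Y-Y^+|^2\le2\,\E|Y-P|^2=2\tr\Sigma+2|N-P|^2 .$$
The claim follows from~\eqref{eq:off} and~\eqref{eq:diag}.
\end{proof}

\subsection{Integrating along the Deformation}
For $t>0$ the matrix $H_t$ has simple eigenvalues almost surely. Let $Y_t^+$ be the maximizer of $\ip{H_t}\cdot$ over $\cO$, and consider the optimality gap
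$$V_t=\max_{Y'\in\cO}\ip{H_t}{Y'-Y}.$$
The quantity to be bounded is $\E V_0=\tau^{-1}\int(F-F^\star)\,d\nu$. Since the norm is constant on $\cO$,
\begin{equation}\label{eq:sphere}
\ip{Y}{Y'-Y}=-\tfrac12|Y'-Y|^2\qquad\mbox{for all }Y'\in\cO .
\end{equation}
For $h>0$, using $Y_t^+$ as a competitor at time $t+h$ gives
$$V_{t+h}-V_t\ge\ip{hY+W_{t+h}-W_t}{Y_t^+-Y}.$$
The Brownian increment is independent of $Y_t^+-Y$. Hence $\E V_{t+h}-\E V_t\ge-\frac h2\E|Y-Y_t^+|^2$ by~\eqref{eq:sphere}. The function $t\mapsto\E V_t$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, because $W_t$ has the law of $\sqrt t\,W_1$. We integrate, and apply Proposition~\ref{prop:dist} to the conditional law of $X$ at each time. For every $T>0$, this gives
\begin{equation}\label{eq:four}
\E V_0\le\E V_T+2\int_0^Tq(t)\,dt+3\,\E\int_0^T|\E_ts|\,|\Sigma_t|\,dt+3\,\E\int_0^T|\Gamma_t|^2dt .
\end{equation}

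Choose $T=|H_0|^2+t_0$, so that $\int_0^T(t+t_0)^{-1}dt=\log(2+|H_0|^2|B|^2)\le2\ell$. We bound the four terms of~\eqref{eq:four} in turn. By~\eqref{eq:H}, \eqref{eq:sphere} and the rank bound,
$$V_T=\max_{Y'\in\cO}\left\{\ip{H_0+W_T}{Y'-Y}-\frac T2|Y'-Y|^2\right\}\le\frac{\big(|H_0|+\sqrt{2n}\,\|W_T\|\big)^2}{2T},$$
so $\E V_T\le cmn$. The second term is at most $cmn\ell$ by~\eqref{eq:q}. For the third, \eqref{eq:iso} and an integration by parts give
$$\int_0^T(t+t_0)\,\E|\Sigma_t|^2dt\le t_0\,q(0)+\int_0^Tq(t)\,dt\le c\,mn\,\ell .$$
By the Cauchy--Schwarz inequality and~\eqref{eq:iso}, the third term is then at most
$$3\,(2\ell I)^{1/2}(c\,mn\,\ell)^{1/2}\le\tfrac12I+c\,mn\,\ell^2 .$$
The last term is at most $3I$ by~\eqref{eq:iso}. Altogether $\E V_0\le\frac72I+cmn\ell^2$, which proves Theorem~\ref{thm:energy}.

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}
In this section $\F=\C$. We use the process~\eqref{eq:H} with $\nu=\mu$. The variance of $f$ splits into a part revealed by the eigenvectors of $H_t$ and a part revealed by its eigenvalues, and we bound the two parts separately.

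\subsection{Preliminary Reductions}
We first deduce~\eqref{eq:lsi} from~\eqref{eq:poincare}. Rothaus' tightening lemma~\cite[Proposition 5.1.3]{BGL} states the following. If $\KL(\nu\,|\,\mu)\le c_1I(\nu)+c_2$ for all regular $\nu$, and $\Var_\mu(f)\le c_3\int|\D f|^2d\mu$ for all smooth $f$, then $\KL(\nu\,|\,\mu)\le(c_1+(c_2+2)c_3/4)\,I(\nu)$. Since $\Phi(\mu)\ge F^\star$, Theorem~\ref{thm:main} provides $c_1=4$ and $c_2=cmn\ell^2$. This gives~\eqref{eq:lsi}.

Next, to prove~\eqref{eq:poincare} it suffices to show that
\begin{equation}\label{eq:orbit}
\Var_\mu(f)\le\left(4(m+1)^2+\tfrac12\right)\int|\D f|^2d\mu\qquad\mbox{when $f$ is a smooth function of $Y$.}
\end{equation}
To see this, lift a general $f$ to the unitary group through the first $n$ columns. Given $Y$, the lift of $\mu$ is uniform on a coset of a product of unitary groups. Such a product has spectral gap at least $1$, because the eigenvalues of its Laplacian are integers. The mean conditional variance of $f$ is therefore at most $\int|\D f|^2d\mu$. The conditional mean of $f$ is an average of right translates, which commute with $\D$. Applying~\eqref{eq:orbit} to it and using Jensen's inequality gives~\eqref{eq:poincare}, since $4(m+1)^2+\frac32\le5(m+1)^2$.

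In~\eqref{eq:orbit} we may take $n=m$ and $B=\Diag(b)$, and extend $f$ smoothly to $\cS$. Both sides are continuous in $(H_0,b)$. We may thus assume that $H_0$ and $B$ have simple eigenvalues. Define
$$u(H)=\int f\,d\mu_H,\qquad G(H)=\int\D f\,d\mu_H,\qquad\Sigma(H)=\nabla^2\log Z(H),$$
where $\nabla$ and, below, $\Delta$ refer to the Euclidean space $\cS$. By~\eqref{eq:filter}, $H_t$ is a diffusion with generator
$$\cL=\tfrac12\Delta+\ip{\nabla\log Z}{\nabla\,\cdot}.$$
As $\Delta e^{\ip HY}=|b|^2e^{\ip HY}$, the operator $\cL$ annihilates $u$, $G$ and $\nabla\log Z$. Since $\tr\Sigma=|b|^2-|\nabla\log Z|^2$, it follows that
\begin{equation}\label{eq:trace}
\cL\tr\Sigma=-|\Sigma|^2 .
\end{equation}
The observations determine $Y=\lim H_t/t$. So the bounded martingales $u(H_t)$ and $G(H_t)$ converge to $f$ and $\D f$, and
\begin{equation}\label{eq:var}
\Var_\mu(f)=\E\int_0^\infty|\nabla u(H_t)|^2dt,\qquad \mathcal G:=\E\int_0^\infty|\nabla G(H_t)|^2dt\le\int|\D f|^2d\mu .
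\end{equation}

\subsection{Characterizing the Motion of the Eigenvalues}
On the cone $\{a\in\R^m\mid a_1>\cdots>a_m\}$, let
$$w(a)=\log Z(\Diag(a))+\sum_{i<j}\log(a_i-a_j).$$
The Hessian of $w$ is $R=C-\Lambda$. Here $C$ is the restriction of $\Sigma$ to the diagonal matrices, and
$$(\Lambda\delta)_i=\sum_{j\ne i}\frac{\delta_i-\delta_j}{(a_i-a_j)^2}\qquad\mbox{for }\delta\in\R^m .$$
The diagonal matrices form an invariant subspace of $\Sigma$, because $\nabla\log Z$ is diagonal at every diagonal matrix. The following two facts are proved in the appendix.

\begin{prop}\label{prop:concave}
The function $w$ is concave and satisfies $\Delta_aw+|\nabla_aw|^2=|b|^2$.
\end{prop}

\begin{prop}\label{prop:alg}
For every $\delta\in\R^m$, we have $\displaystyle|\Lambda\delta|^2\ge2\sum_{i<j}\frac{(\delta_i-\delta_j)^2}{(a_i-a_j)^4}$.
\end{prop}

Regard the ordered eigenvalues $a_i$ as functions of $H$. In an eigenbasis, perturbation theory gives $\nabla a_i=e_ie_i^*$. It also shows that $\nabla^2a_i$ multiplies the two matrices $E$ of each pair $\{i,j\}$ by $(a_i-a_j)^{-1}$, and vanishes on the orthogonal complement of these matrices. Hence $\cL a_i=\partial_iw$, and $\cL$ acts on functions of $a$ as $\frac12\Delta_a+\ip{\nabla_aw}{\nabla_a\,\cdot}$. Differentiating the equation in Proposition~\ref{prop:concave} twice, we get
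\begin{equation}\label{eq:riccati}
\cL R=-R^2,\qquad R\preceq0 .
\end{equation}
The same equation gives $\cL e^{-w}=-\frac12|b|^2e^{-w}\le0$. A positive local supermartingale cannot blow up, so the eigenvalues of $H_t$ almost surely never collide.

\subsection{Estimating the Contribution of the Eigenvectors}
In an eigenbasis of $H$, let $v\in\R^m$ be the diagonal of $\nabla u$. Thus $v_i=\ip{\nabla u}{\nabla a_i}$ and $|\nabla u|^2=|v|^2+|(\nabla u)^{\rm off}|^2$. For $i\ne j$, put
$$g_{ij}=\sum_E\left[(a_i-a_j)\,\partial_E^2u-(v_i-v_j)\right],$$
where the sum is over the two matrices $E$ of the pair $\{i,j\}$. Note that $g_{ji}=-g_{ij}$.

\begin{prop}\label{prop:point}
At every $H$ with simple eigenvalues,
\begin{align}
|\nabla G|^2&\ge2\,|(\nabla u)^{\rm off}|^2+\frac12\sum_{i<j}g_{ij}^2,\label{eq:gradG}\\
\cL v&=-Rv+S,\qquad\mbox{where }S_i=\sum_{j\ne i}\frac{g_{ij}}{(a_i-a_j)^2}.\label{eq:Lv}
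\end{align}
\end{prop}

\begin{proof}
Conjugating $H$ by a unitary matrix conjugates $Y$ under $\mu_H$. Hence $\ip\Omega G=\ip{\nabla u}{[\Omega,H]}$ for every skew-Hermitian $\Omega$. Differentiating in a direction $E$ gives
$$\ip{\Omega}{\partial_EG}=\ip{\nabla u}{[\Omega,E]}+\nabla^2u\,(E,[\Omega,H]).$$
First let $\Omega$ and $E$ belong to the same triple~\eqref{eq:triple}. By~\eqref{eq:comm}, the right-hand side is $(v_i-v_j)-(a_i-a_j)\partial_E^2u$. So the two entries of $\nabla G$ of this kind for the pair $\{i,j\}$ add up to $-g_{ij}$, and their squares add up to at least $g_{ij}^2/2$.

Now let $\Omega=\sqrt{-1}\,e_ke_k^*$ with $k\in\{i,j\}$. Then $[\Omega,H]=0$, and $[\Omega,E]$ is, up to sign, the other matrix $E$ of the same pair. The squares of all entries of this kind add up to $2|(\nabla u)^{\rm off}|^2$. The two kinds of entries are distinct, which proves~\eqref{eq:gradG}.

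For~\eqref{eq:Lv}, we use $\cL\nabla\varphi=\nabla\cL\varphi-\Sigma\nabla\varphi$ and $\cL u=0$ to get
$$\cL v_i=\ip{\nabla u}{\nabla\cL a_i}-2\ip{\nabla u}{\Sigma\nabla a_i}+\ip{\nabla^2u}{\nabla^2a_i}.$$
The first two terms equal $(Rv)_i-2(Cv)_i$. The third equals
$$\sum_{j\ne i}\frac1{a_i-a_j}\sum_E\partial_E^2u=S_i+2(\Lambda v)_i .$$
It remains to recall that $C-\Lambda=R$.
\end{proof}

By~\eqref{eq:gradG}, the off-diagonal part of $\nabla u$ contributes at most $\mathcal G/2$ to the variance in~\eqref{eq:var}. Thus~\eqref{eq:orbit} will follow once we show that
\begin{equation}\label{eq:goal}
\mathcal V:=\E\int_0^\infty|v(H_t)|^2dt\le4(m+1)^2\,\mathcal G .
\end{equation}

\subsection{Estimating the Contribution of the Eigenvalues}
From now on, all functions are evaluated at $H_t$. Define the adapted process $\delta_t\in\R^m$ by the ordinary differential equation
$$\dot\delta=R\delta+v,\qquad\delta_0=0 .$$
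Since $R\preceq0$, we have $|\delta_t|\le\int_0^t|v|\,dr$. Fix $T,M>0$. Let $\theta$ be the minimum of $T$ and the first time at which $|H_t|\ge M$ or two eigenvalues are within $1/M$ of each other. Up to time $\theta$, all the local martingales below are martingales. For a process $\xi$, write $\|\xi\|_\theta^2=\E\int_0^\theta|\xi|^2dt$. We apply It\^o's formula to three processes, each of which starts at zero.

First, by~\eqref{eq:riccati}, the non-negative process $-\ip\delta{R\delta}$ has drift $|R\delta|^2-2\ip{R\delta}{\dot\delta}=|v|^2-|\dot\delta|^2$. Therefore
$$\|\dot\delta\|_\theta\le\|v\|_\theta .$$

Second, by~\eqref{eq:trace}, the non-negative process $|\delta|^2\tr\Sigma$ has drift $-|\Sigma|^2|\delta|^2+2\ip{\delta}{\dot\delta}\tr\Sigma$. As $\dim\cS=m^2$, we have $\tr\Sigma\le m|\Sigma|$. The Cauchy--Schwarz inequality then gives
$$\|C\delta\|_\theta\le\big\|\,|\Sigma|\,\delta\,\big\|_\theta\le2m\|\dot\delta\|_\theta .$$
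Since $\Lambda\delta=C\delta-\dot\delta+v$, these two estimates yield
\begin{equation}\label{eq:Lambda}
\|\Lambda\delta\|_\theta\le2(m+1)\|v\|_\theta .
\end{equation}

Third, by~\eqref{eq:Lv}, the process $\ip\delta v$ has drift $|v|^2+\ip\delta S$. By Proposition~\ref{prop:alg} and~\eqref{eq:gradG},
$$|\ip\delta S|=\bigg|\sum_{i<j}\frac{\delta_i-\delta_j}{(a_i-a_j)^2}\,g_{ij}\bigg|\le|\Lambda\delta|\,|\nabla G| .$$
Together with~\eqref{eq:Lambda}, this gives
$$\|v\|_\theta^2\le\E\ip{\delta_\theta}{v(H_\theta)}+2(m+1)\sqrt{\mathcal V\mathcal G}.$$

The function $v$ is bounded, because $\nabla u$ is the covariance of two bounded quantities. We may therefore let $M\to\infty$, which replaces $\theta$ by $T$. The first term on the right is then at most $(\mathcal V\,T\,\E|v(H_T)|^2)^{1/2}$. Since $\mathcal V\le\Var_\mu(f)<\infty$, there is a sequence $T\to\infty$ along which $T\,\E|v(H_T)|^2\to0$. In the limit we obtain $\mathcal V\le2(m+1)\sqrt{\mathcal V\mathcal G}$. This is~\eqref{eq:goal}, and Theorem~\ref{thm:gap} is proved.

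\section{Conclusion}
We have shown that the exponent $1/2$ found in~\cite{LWS} becomes a global property of Problem~\eqref{eq:prob} after entropic regularization, with a constant that depends on neither the dimensions nor the eigenvalues. This gives gap-free global rates for noisy gradient methods. For Hermitian data it also gives linear convergence to the Gibbs measure at every temperature.

Our results concern gradient dynamics, and we do not claim that~\eqref{eq:alg} competes with dedicated eigensolvers. We have not obtained a global rate for the noise-free method from a random start. We have also not proved the real symmetric analog of~\eqref{eq:orbit}, in which the sign symmetries of Remark~(iii) are factored out. Our proof does not carry over to that case, because the real analog of $w$ fails to be concave already for $m=2$.

\section*{Appendix}
\appendix
\section{Proof of Proposition~\ref{prop:descent}}
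It suffices to treat the first step. Let $\xi=\D F(X_0)$. For $0<t\le\eta$, let $X^t=e^{-t\xi}Q^tX_0$, where $Q^t$ is drawn from the heat kernel at time $t\tau$. Let $\nu_t=p_t\sigma$ be the law of $X^t$. It is obtained from $\nu_0$ by the map $X\mapsto e^{-t\D F(X)}X$ followed by the heat flow, so it is regular. The map tends smoothly to the identity as $t\to0$, so $\Phi(\nu_t)$ is continuous at $0$.

Given $X_0$, the density $p$ of $X^t$ solves $\partial_tp=\tau\Delta_{\rm St}p+\partial_\xi p$. Averaging over $X_0$ and integrating by parts, we get
\begin{equation}\label{eq:dPhi}
\frac d{dt}\Phi(\nu_t)=-\E\ip{\D F(X^t)+\tau\D\log p_t(X^t)}{\xi+\tau\D\log p_t(X^t)}\le-\frac12J(\nu_t)+\frac12\varepsilon,
\end{equation}
where $\varepsilon=\E|\D F(X^t)-\xi|^2$.

We record three elementary bounds. First, $|\D F(X)-\D F(X')|\le L|X-X'|$. Second, $\sum_\Omega\Omega^2$ equals $-\frac{m-1}2I_m$ over $\R$ and $-mI_m$ over $\C$, which gives $\E|Q^tX_0-X_0|^2\le2mn\tau t$. Third, $\Delta_{\rm St}Y=(\dim_\R\F)\,((\tr Y)I_m-mY)$, which gives $|\Delta_{\rm St}F|\le mnL$. Expanding the square in $J$ and integrating by parts, as in~\cite{CELSZ}, we deduce that $\E|\D F(X^t)|^2\le J(\nu_t)+2\tau mnL$. Consequently,
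$$\varepsilon\le2L^2t^2\,\E|\xi|^2+4mnL^2\tau t,\qquad\E|\xi|^2\le2\varepsilon+2J(\nu_t)+4\tau mnL .$$
Since $Lt\le1/4$, these imply $\varepsilon\le\frac14\varepsilon+\frac14J(\nu_t)+6mnL^2\eta\tau$. Hence $\varepsilon\le\frac13J(\nu_t)+8mnL^2\eta\tau$, and the claim follows from~\eqref{eq:dPhi}.

\section{Proof of Proposition~\ref{prop:entropy}}
As a quotient of a compact group with a bi-invariant metric, $\St$ has non-negative curvature. Its dimension $d$ is at most $2mn$. It has at most two components, which have equal measure and diameter at most $\pi\sqrt m$.

Let $p_r$ solve $\partial_rp_r=\Delta_{\rm St}p_r$ with $p_0=p=d\nu/d\sigma$. The entropy $\int p_r\log p_r\,d\sigma$ decreases at the rate $\int|\D\log p_r|^2p_r\,d\sigma$. By the curvature condition, this rate is non-increasing in $r$~\cite{BGL}. At $r=0$ it is at most $2I(\nu)+8\beta^2$, where $\beta=|A||B|/\tau$, because $|\D F|\le2|A||B|$. Thus
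$$\KL(\nu\,|\,\sigma)\le r\left(2I(\nu)+8\beta^2\right)+\log\max p_r .$$
The Harnack inequality of Li and Yau~\cite{LY} states that, for $0<r<2$ and $X,X'$ in the same component,
$$p_r(X)\le p_2(X')\,(2/r)^{d/2}\exp\left(\frac{{\rm dist}(X,X')^2}{4(2-r)}\right).$$
Each component contains a point $X'$ with $p_2(X')\le2$. The choice $r=1/(4+4\beta^2)$ completes the proof.

\section{Proof of Proposition~\ref{prop:concave}}
The Harish-Chandra--Itzykson--Zuber formula~\cite{HC,IZ} states that $e^{w(a)}$ is a positive multiple, depending only on $b$, of $\det(e^{a_ib_j})$. Every term of the determinant is an eigenfunction of $\Delta_a$ with eigenvalue $|b|^2$. This gives the differential equation.

For concavity we use a probabilistic interpretation from~\cite{BBO}. Let
$$h(a)=e^{-\ip ab}\det(e^{a_ib_j})=\sum_{\pi}{\rm sgn}(\pi)\,e^{\ip a{\pi b-b}},$$
where $\pi$ runs over the permutations. On the closed cone $\{a_1\ge\cdots\ge a_m\}$ the function $h$ is bounded, and it vanishes on the boundary. It is harmonic for the process $a+tb+\beta_t$, where $\beta_t$ is a Brownian motion in $\R^m$. Since the $b_j$ are distinct, $h$ tends to $1$ along this process almost surely. By optional stopping, $h(a)$ is the probability that the process never meets the boundary. This equals the probability that it stays in the closed cone, because a path that meets a face crosses it almost surely.

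The latter probability is a decreasing limit of the probabilities of lying in the cone at finitely many times. Each of these is the Gaussian measure of a translate of a fixed convex set, and the translation is linear in $a$. By Pr\'ekopa's theorem~\cite{P}, each is log-concave in $a$. Hence $h$ is log-concave and $w$ is concave.

\section{Proof of Proposition~\ref{prop:alg}}
Let $\phi_{ij}=(\delta_i-\delta_j)/(a_i-a_j)$, so that $(\Lambda\delta)_i=\sum_{j\ne i}\phi_{ij}/(a_i-a_j)$. In the expansion of $|\Lambda\delta|^2$, the squares add up to the claimed lower bound. The cross terms that involve a given set of three indices add up to twice
$$\sum_{\rm cyclic}\frac{\phi_{ij}\phi_{ik}}{(a_i-a_j)(a_i-a_k)} .$$
Let $\alpha$ be the leading coefficient of the quadratic that takes the values $\delta_i,\delta_j,\delta_k$ at $a_i,a_j,a_k$. Then $\phi_{ij}=r-\alpha a_k$, and cyclically, for a common number $r$. If $\alpha\neq0$, the displayed sum is $\alpha^2$ times the sum of the three Lagrange basis polynomials at $r/\alpha$, so it equals $\alpha^2$. By continuity the same holds for $\alpha=0$. The cross terms are therefore non-negative.

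\end{document}
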